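# Counting the generalized singular values of a banded matrix pair with backward errors that stay in the band

Claude

*Autonomous unpublished manuscript*

**Abstract.** A FEAST-type solver for a partial generalized singular value decomposition (GSVD) needs the number of generalized singular values in an interval, and this number is usually estimated by sampling. For a regular pair of $n\times n$ matrices with a common band of $w$ diagonals, we compute the number of values below any $\tau>0$ in $O(nw^3)$ operations. The computed count lies between the exact counts at $\tau e^{-\eta}$ and $\tau e^{\eta}$ of a pair with the *same band*, each row of which differs from the given row by a relative amount $\delta=2^{O(w)}\varepsilon$. Here $\varepsilon$ is the machine precision and $\eta=O(\delta n\log n)$. We assume that $\eta\le1$ and that no overflow or underflow occurs, but make no assumption on conditioning or scaling. Bisection computes individual generalized singular values with the same kind of backward error. For a class of block bidiagonal Toeplitz matrices paired with well-conditioned banded matrices, this yields high relative accuracy, even for values that are exponentially small in $n$.

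## 1. Introduction

The GSVD goes back to Van Loan [23] and to Paige and Saunders [19]. Let $A\in\mathbb R^{m_1\times n}$, $B\in\mathbb R^{m_2\times n}$ and $m=m_1+m_2$. Suppose that $(A,B)$ is *regular*, that is, $[A^T,B^T]^T$ has rank $n$. Then there are orthogonal $U,V$ and a nonsingular $X$ such that

$$U^TAX=\operatorname{diag}\{C_A,0_{l_1,q_1},I_{q_2}\},\qquad V^TBX=\operatorname{diag}\{S_B,I_{q_1},0_{l_2,q_2}\},\tag{1.1}$$

where $C_A,S_B$ are positive diagonal matrices of order $q$ with $C_A^2+S_B^2=I$. The generalized singular values are the diagonal entries of $C_AS_B^{-1}$, together with $q_1$ zeros and $q_2$ infinities. We order them as $\sigma_1\le\dots\le\sigma_n$ and put

$$\nu_{A,B}(\tau)=\#\{i:\sigma_i<\tau\}.$$

Jia and Zhang [14] compute the GSVD components belonging to an interval by filtered subspace iteration. Their CJ-FEAST GSVDsolver needs a subspace whose dimension is at least the number $n_{gv}$ of these components. They estimate $n_{gv}$ by sampling the trace of an approximate spectral projector, as is also done in [8, 18]. Their sufficient sample size grows with the squared condition number of the stacked matrix. They single out banded pairs as a favourable case, and they stress that cross-product matrices can cost accuracy. This suggests a question. *For a banded pair, can $\nu_{A,B}(\tau)$ be computed in linear time, as reliably as the rows inside the band determine it?*

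For the narrowest bands and a single matrix the answer is classical. Kahan [15] showed that the computed Sturm count of a symmetric tridiagonal matrix is exact for a nearby tridiagonal matrix. Demmel and Kahan [7] obtained all singular values of a bidiagonal matrix to high relative accuracy, and Demmel and Gragg [5] extended this to matrices with acyclic graphs. These results have entrywise backward errors. They do not apply to the singular values of a matrix with three full diagonals, whose bipartite graph has cycles.

For wider bands one can compute the inertia of a symmetric matrix. Peters and Wilkinson [21] do so for banded pencils. Druinsky, Carlebach and Toledo [10] extend Wilkinson's scheme to sparse matrices, and Fürer, Hoppen and Trevisan [11] treat bounded treewidth in exact arithmetic. For the GSVD this route requires cross-product or augmented matrices, whose effect on accuracy is analysed by Huang and Jia [13]. Drmač [9] and Demmel et al. [6] reach high relative accuracy for suitably scaled or structured matrices by dense methods. We know of no earlier method for general banded pairs, even with $B=I$, whose backward error is confined to the band.

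This confinement matters. A banded pair can have exponentially small generalized singular values that are insensitive to errors inside the band, but are destroyed by an error of size $\varepsilon$ outside it.

We answer the question by an algorithm with two sweeps. The first computes the orthogonal factor of $[A^T,\tau B^T]^T$ as a product of small orthogonal matrices. We prove that these are within rounding error of the exact ones for a rowwise small perturbation with the same band, with a bound independent of $n$. The second sweep reads the count from the phases of complex Householder reflectors. The constants are $2^{O(w)}$, so the guarantees are meant for narrow bands.

Several ingredients are known. Rowwise stability of pivoted Householder QR is due to Powell and Reid and to Cox and Higham [4]. Passing a graded factor from step to step follows Stewart's treatment of matrix products [22]. Unitary matrices are used to count eigenvalues in [3, 17], and the factorization into complex reflections that we use appears in [2]. Our contribution is the algorithm and its band-preserving error analysis.

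Section 2 gives preliminaries and a phase formula for the count. Section 3 describes the algorithm, and Section 4 analyses its rounding errors. Section 5 treats a class of exponentially ill-conditioned pairs. Section 6 concludes.

## 2. Preliminaries and a phase formula

### 2.1. Preliminaries

We write $\|\cdot\|$ for the 2-norm, $\kappa(\cdot)$ for the condition number, $M^+$ for the pseudoinverse, and $\mathrm i=\sqrt{-1}$. Zero rows do not affect the $\sigma_i$, so we assume that there are none.

**Definition 2.1.** We call $(A,B)$ a *staircase pair of width $w$* if its $m$ rows are distributed among groups $1,\dots,N$ as follows. The rows of group $k$ vanish outside a window of columns $\mathcal W_k=\{\alpha_k,\dots,\beta_k\}$, where $\alpha_k$ and $\beta_k$ are nondecreasing in $k$. Each group has at most $w$ rows, each window has at most $w$ columns, and each column lies in at most $w$ windows.

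We denote by $\mathcal B_\delta(A,B)$ the set of pairs obtained by adding to every row $z^T$ a row of norm less than $\delta\|z\|$ that vanishes outside the window of its group.

If $A$ and $B$ are $n\times n$ with a common band of $w\ge2$ diagonals, we let their $k$th rows form group $k$. Then $N=n$, and every pair in $\mathcal B_\delta(A,B)$ has the same band.

We use the standard model of binary floating-point arithmetic without overflow or underflow. The symbol $O_w(x)$ denotes a quantity of norm at most $2^{cw}x$, where $c$ is an absolute constant. We always assume that $2^{cw}\varepsilon\le1$ for a sufficiently large $c$.

A perturbation $\Delta Y$ of $Y$ is *rowwise small* if each of its rows has norm $O_w(\varepsilon)$ times that of the corresponding row of $Y$. A matrix is *graded* if it equals $DT$, where $D$ is positive diagonal, $T$ has full row rank, and $T$ and $T^+$ are $O_w(1)$.

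By PQR we mean Householder QR with the usual sign choice and column pivoting, applied after sorting the rows by decreasing $\infty$-norm. Column norms are recomputed at every step. For a $\mu\times\ell$ matrix $Y$, the computed trapezoidal factor $R$ satisfies

$$(Y+\Delta Y)P=QR,\qquad |\Delta y_{ij}|\le c\,\ell^2\mu\,\rho\,\varepsilon\max_l|y_{il}|;\tag{2.1}$$

see [4] and [12, Section 19.4]. Here $P$ is a permutation, $Q$ is exactly orthogonal, and the row growth factor satisfies $\rho\le\sqrt\mu\,(1+\sqrt2)^{\ell-1}$. Rounding only replaces $1+\sqrt2$ by a number below 3. The case $\mu<\ell$ follows by appending zero rows.

Thus, for $\mu,\ell\le2w$, the error $\Delta Y$ is rowwise small, and the explicitly formed orthogonal factor is $Q+O_w(\varepsilon)$. Column pivoting gives $|r_{ij}|\le2|r_{ii}|$. The first $\min\{\mu,\ell\}$ rows of $RP^T$ therefore form a graded matrix whenever the $r_{ii}$ are nonzero. If some $r_{ii}$ vanishes, then row $i$ and all later rows vanish.

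### 2.2. A phase formula for the count

Fix $\tau>0$. Let $Z$ consist of the rows of $A$ and $\tau B$, ordered by groups. Let $J$ be diagonal, with entry $1$ for a row of $A$ and $-1$ for a row of $B$. Define the unitary matrix

$$W=\mathrm i\,(2ZZ^+-I)J.$$

**Lemma 2.2.** *The eigenvalues of $W$ are $e^{\mathrm i\psi_1},\dots,e^{\mathrm i\psi_m}$, where*

$$\psi_j=2\arctan(\sigma_j/\tau)-\tfrac\pi2\quad(j\le n),\qquad \tfrac\pi2\le\psi_j\le\tfrac{3\pi}2\quad(j>n),$$

*and $\sum_j\psi_j=\frac\pi2(3m_1+m_2-2n)$.*

*Proof.* Apply (1.1) to $(A,\tau B)$ and write $\sigma_j/\tau=\cot\theta_j$. The two left vectors of a nontrivial component, embedded in $\mathbb R^m$, span a plane. On this plane $J=\operatorname{diag}\{1,-1\}$, and $ZZ^+$ projects onto $(\cos\theta_j,\sin\theta_j)^T$. Hence $(2ZZ^+-I)J$ is the rotation by $2\theta_j$ there, which gives the phases $\frac\pi2\mp2\theta_j$.

The zero and infinite values give the phases $-\frac\pi2$ and $\frac\pi2$. The null spaces of $A^T$ and $B^T$ give $\frac{3\pi}2$ and $\frac\pi2$. The total is $\frac\pi2(2q-q_1+q_2+3l_1+l_2)$. Now use $m_1=q+l_1+q_2$, $m_2=q+q_1+l_2$ and $n=q+q_1+q_2$. ∎

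Let $\Phi(M)$ be the sum of the eigenphases of a unitary matrix $M$, each taken in $[0,2\pi)$. Since $\psi_j<0$ exactly when $j\le n$ and $\sigma_j<\tau$,

$$\nu_{A,B}(\tau)=\frac{\Phi(W)}{2\pi}-\frac{3m_1+m_2-2n}{4}.\tag{2.2}$$

We need a standard fact [16, Chapter II]. If $M$ is unitary and $\Gamma$ is Hermitian, then any choice of eigenphases of $M$ extends to real analytic eigenphases $\psi_j(s)$ of $e^{\mathrm is\Gamma}M$, with

$$\lambda_{\min}(\Gamma)\le\psi_j'(s)\le\lambda_{\max}(\Gamma),\qquad\sum_j\psi_j'(s)=\operatorname{tr}\Gamma.\tag{2.3}$$

For a unit vector $h$, put $H(h,\phi)=I+(e^{\mathrm i\phi}-1)hh^*$.

**Lemma 2.3.** *Let $H_j=H(h_j,\phi_j)$ with $0\le\phi_j<2\pi$, $j=1,\dots,m$. Suppose that, whenever $\phi_j>0$, the first nonzero entry of $h_j$ is its $j$th entry. Then $\Phi(H_1\cdots H_m)=\sum_j\phi_j$.*

*Proof.* Let $M=H_{j+1}\cdots H_m$, so that $e_j^*M=e_j^*$. It suffices to prove $\Phi(H_jM)=\phi_j+\Phi(M)$ when $\phi_j>0$.

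Consider $M(s)=H(h_j,s)M=e^{\mathrm ish_jh_j^*}M$, with eigenphases starting in $[0,2\pi)$. By (2.3) they are nondecreasing and their sum has derivative 1. We must show that none reaches $2\pi$ for $0<s<2\pi$.

If $M(s)x=x$ for such an $s$, then $Mx-x=(e^{-\mathrm is}-1)(h_j^*x)h_j$. The $j$th entry of this equation gives $h_j^*x=0$. Thus $\ker(I-M(s))=\ker(I-M)\cap h_j^\perp$, which does not depend on $s$. By analyticity, its dimension is the number of eigenphases that vanish identically. No other eigenphase can therefore take a value in $2\pi\mathbb Z$ on $(0,2\pi)$. ∎

Reflectors of this kind arise in a QR factorization with nonnegative diagonal. Given a complex vector $a$, put $y=\|a\|e_1-a$. If $y=0$, take $\phi=0$ and $H=I$. Otherwise $\|y\|^2=2\|a\|\operatorname{Re}y_1>0$, and we take

$$h=y/\|y\|,\qquad\phi=\pi+2\arg y_1\in(0,2\pi).\tag{2.4}$$

Then $e^{\mathrm i\phi}-1=-2\operatorname{Re}y_1/\bar y_1$, which gives $H(h,\phi)^*a=\|a\|e_1$.

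## 3. A detailed counting algorithm and its ingredients

### 3.1. The orthogonal factor

Let $Z_k$ be the block of $Z$ formed by the $g_k$ rows of group $k$ and the columns $\mathcal W_k$. Put $\mathcal S_k=\mathcal W_k\cap\mathcal W_{k+1}$, with $\mathcal S_0=\mathcal S_N=\emptyset$. Starting from $r_0=0$, define

$$p_k=|\mathcal W_k\setminus\mathcal S_k|,\quad f_k=r_{k-1}+g_k,\quad r_k=\min\{f_k-p_k,|\mathcal S_k|\},\quad z_k=f_k-p_k-r_k.$$

Step $k$ of a banded QR factorization receives an $r_{k-1}\times|\mathcal S_{k-1}|$ matrix $C_{k-1}$ and finds an orthogonal $Q_k$ such that

$$F_k=\begin{bmatrix}[\,C_{k-1}\ \ 0\,]\\ Z_k\end{bmatrix},\qquad Q_k^TF_k=\begin{bmatrix}R_k&*\\0&0\\0&C_k\end{bmatrix}.\tag{3.1}$$

The three block rows on the right have $p_k$, $z_k$ and $r_k$ rows, and $R_k$ is square. All these sizes depend only on the staircase.

We have $p_k\le f_k\le2w$. For the first inequality, note that after $k-1$ exact steps the first $p_1+\dots+p_k$ columns, which are independent, occupy at most $p_1+\dots+p_{k-1}+f_k$ rows.

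Put $\Omega_k=\operatorname{diag}\{I_{p_k},-I_{z_k},I_{r_k}\}$ and $t_k=\sum_{i\le k}(p_i+z_i)$. Let $\mathbf Q_k$ and $\boldsymbol\Omega_k$ be the $m\times m$ matrices that act as $Q_k$ and $\Omega_k$ on the positions $t_{k-1}+1,\dots,t_{k-1}+f_k$, and as the identity elsewhere. In exact arithmetic,

$$2ZZ^+-I=Q\Omega Q^T,\qquad Q=\mathbf Q_1\cdots\mathbf Q_N,\quad\Omega=\boldsymbol\Omega_1\cdots\boldsymbol\Omega_N.\tag{3.2}$$

We want (3.1) to hold with a rowwise small error and a graded $C_k$. We cannot simply apply PQR to $F_k$, because its first $p_k$ columns must be eliminated first, however small they are. Algorithm 1 instead applies PQR to a basis of their orthogonal complement.

> **Algorithm 1. One step of the orthogonal factorization.**
>
> *Input:* $F_k$. *Output:* $Q_k$ and $C_k$. Operations on empty matrices are skipped.
>
> 1. Choose a diagonal matrix $\Lambda$ of powers of two such that every row of $\bar F=\Lambda^{-1}F_k$ has $\infty$-norm in $(\frac12,1]$. Partition $\bar F=[\bar F_1,\bar F_2]$, where $\bar F_1$ has $p_k$ columns.
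> 2. Compute a Householder QR factorization of $\bar F_1$. Let $L$ be the last $f_k-p_k$ columns of its orthogonal factor.
> 3. By PQR, compute $\Lambda^{-1}L=[Q_a,Q_b]\begin{bmatrix}G\\0\end{bmatrix}$, with the column permutation absorbed in the square matrix $G$.
> 4. Solve $G^TY=L^T\bar F_2$ by substitution.
> 5. By PQR, compute $Y=[Q_c,Q_d]\begin{bmatrix}C_k\\0\end{bmatrix}$, with the column permutation absorbed in $C_k$. Replace every zero pivot by $\varepsilon/\|G\|_F$.
> 6. Set $Q_k=[Q_b,\ Q_aQ_d,\ Q_aQ_c]$.

The orthogonal factor of a matrix without columns is taken to be the identity.

### 3.2. Accumulation of the phases

By (3.2), $W$ is similar to $\mathrm i\,\Omega Q^TJQ$. Algorithm 2 triangularizes this matrix without forming it, and then applies Lemma 2.3 and (2.2). We write $J_k$ for the block of $J$ belonging to group $k$.

> **Algorithm 2. The count below $\tau$.**
>
> *Input:* a regular staircase pair and $\tau>0$. *Output:* an integer $\hat\nu(\tau)$.
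>
> 1. Let $C_0$ and $W_0'$ be empty. For $k=1,\dots,N$, perform Steps 2–5.
> 2. Form $F_k$, and compute $Q_k$ and $C_k$ by Algorithm 1.
> 3. Form $W_k=\Omega_kQ_k^T\operatorname{diag}\{W_{k-1}',\mathrm iJ_k\}Q_k$.
> 4. For $j=1,\dots,p_k+z_k$, construct the reflector (2.4) for $a=W_k(j{:}f_k,j)$, record its phase, and apply its adjoint to rows $j,\dots,f_k$ of $W_k$.
> 5. Let $W_k'$ be the trailing $r_k\times r_k$ block of $W_k$.
> 6. Let $\Theta$ be the sum of the $m$ recorded phases. Return the integer nearest to $\Theta/(2\pi)-(3m_1+m_2-2n)/4$.

### 3.3. More implementation details

When $\operatorname{Re}a_1>0$, we avoid cancellation in (2.4) by Parlett's device [20]:

$$\operatorname{Re}y_1=\frac{(\operatorname{Im}a_1)^2+\sum_{i>1}|a_i|^2}{\|a\|+\operatorname{Re}a_1}.$$

Then $\operatorname{Re}y_1$ always has relative error $O(w\varepsilon)$, and the rest of $y$ is exact. Hence the test $y=0$ is exact, and the computed $h$ and $\phi$ are within $O(w\varepsilon)$ of the exact ones for the stored vector $a$. The phases are added by pairwise summation.

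The matrices in Steps 2–5 have at most $2w$ rows and columns, so a count costs $O(Nw^3)$ operations. For a square banded pair this is $O(nw^3)$. Merging $w$ consecutive groups lowers the cost to $O(nw^2)$. The backward error is then confined to the merged windows, which have fewer than $2w$ columns.

## 4. A rounding error analysis

From now on, $C_k$, $F_k$ and $W_k'$ denote computed quantities.

**Lemma 4.1.** *The matrices $C_k$ are graded. For each $k$ there are a rowwise small $\Delta F_k$ and an exactly orthogonal $Q_k$, within $O_w(\varepsilon)$ of the computed one, such that*

$$Q_k^T(F_k+\Delta F_k)=\begin{bmatrix}R_k&*\\0&0\\0&C_k\end{bmatrix}\tag{4.1}$$

*with $R_k$ nonsingular.*

*Proof.* By induction $C_{k-1}$ is graded, so $F_k$ has no zero row and $\Lambda$ is well defined. Normwise stability of Householder QR [12, Section 19.3] gives

$$L^TL=I+O_w(\varepsilon),\qquad L^T\bar F_1=O_w(\varepsilon).\tag{4.2}$$

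Let $Q_a,\dots,Q_d$ be the blocks of the exactly orthogonal matrices supplied by (2.1). For Step 3 of Algorithm 1 we obtain

$$\Lambda^{-1}\tilde L=Q_aG,\qquad\tilde L=L+O_w(\varepsilon).\tag{4.3}$$

Since $\tilde L$ has full column rank, $G$ is nonsingular and hence graded, say $G=DT$.

Each column of $Y$ solves a system whose matrix differs from $G^T$ by entrywise relative errors $O(w\varepsilon)$ [12, Theorem 8.5]. Such a matrix has the form $(T+O_w(\varepsilon))^TD$. Therefore

$$DY=O_w(1),\qquad G^TY=L^T\bar F_2+O_w(\varepsilon).$$

In Step 5 we have $Q_cC_k=Y+\Delta Y+\Delta Y'$. Here $\Delta Y$ is rowwise small, so $D\Delta Y=O_w(\varepsilon)$. The term $\Delta Y'$ accounts for the replaced pivots and satisfies $G^T\Delta Y'=O(\varepsilon)$. It follows that

$$G^TQ_cC_k=L^T\bar F_2+O_w(\varepsilon).\tag{4.4}$$

All pivots of $C_k$ are now nonzero, so $C_k$ is graded.

Define

$$\Delta\bar F=(\tilde L^T)^+\big([\,0,\ G^TQ_cC_k\,]-\tilde L^T\bar F\big),\qquad\Delta F_k=\Lambda\,\Delta\bar F.$$

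By (4.2)–(4.4), $\Delta\bar F=O_w(\varepsilon)$, so $\Delta F_k$ is rowwise small. By (4.3),

$$G^TQ_a^T(F_k+\Delta F_k)=\tilde L^T(\bar F+\Delta\bar F)=[\,0,\ G^TQ_cC_k\,].$$

Cancelling $G^T$ gives the last two block rows of (4.1). Finally, adding $[sQ_b,0]$ to $\Delta F_k$ changes only $R_k$, into $R_k+sI$. This is nonsingular for all sufficiently small $s>0$. ∎

The error $\Delta F_k$ also affects the rows inherited from step $k-1$. Carrying it back through $Q_{k-1},Q_{k-2},\dots$ could spread it over all earlier rows, far outside the band. We shall instead regard it as a small mismatch between the variables that two consecutive windows share. The next lemma removes all these mismatches at once.

Given matrices $E_k$ of size $|\mathcal S_k|\times|\mathcal W_{k+1}|$, call a sequence of vectors $\xi_k\in\mathbb R^{\mathcal W_k}$ *compatible* if

$$\xi_k|_{\mathcal S_k}=\xi_{k+1}|_{\mathcal S_k}+E_k\xi_{k+1},\qquad k=1,\dots,N-1.\tag{4.5}$$

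**Lemma 4.2.** *Suppose that $\|E_k\|\le\gamma\le1/(2w)$ for all $k$. Then there are square matrices $G_k$ with $\|G_k-I\|\le2w^2\gamma$ such that $\xi_k=G_k\,x|_{\mathcal W_k}$ is compatible for every $x\in\mathbb R^n$.*

*Proof.* Fix a column $j$. By monotonicity, the windows containing it are consecutive, say $\mathcal W_l,\dots,\mathcal W_r$, and there are at most $w$ of them. We seek a compatible sequence with $\xi_k=0$ outside $l\le k\le r$.

Only the equations (4.5) with $l-1\le k\le r$ remain. Write them as $(\mathcal D-\mathcal E)\xi=0$, where $\xi=(\xi_l,\dots,\xi_r)$ and $\mathcal E$ contains the $E_k$. Then $\|\mathcal E\|\le\gamma$.

The operator $\mathcal D$ is a direct sum over the columns $i$. The summand for $i$ acts on at most $w$ unknowns $\xi_k(i)$ and takes their consecutive differences. Up to sign, it also returns the first unknown if $i\in\mathcal S_{l-1}$, and the last unknown if $i\in\mathcal S_r$.

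These two cases exclude each other, because all elements of $\mathcal S_{l-1}$ are less than $j$ and all elements of $\mathcal S_r$ are greater than $j$. Each summand thus consists of rows of a square bidiagonal matrix of order at most $w$ with entries $\pm1$. The inverse of that matrix has norm at most $w$. Hence $\mathcal D$ has full row rank and smallest singular value at least $1/w$. So $\mathcal D-\mathcal E$ has full row rank, and $\|(\mathcal D-\mathcal E)^+\|\le2w$.

The vector $\xi^0=(e_j|_{\mathcal W_l},\dots,e_j|_{\mathcal W_r})$ satisfies $\mathcal D\xi^0=0$. Therefore

$$\xi^{(j)}=\xi^0+(\mathcal D-\mathcal E)^+\mathcal E\xi^0,$$

extended by zero, is compatible, and $\|\xi^{(j)}-\xi^0\|\le2w^{3/2}\gamma$. Let $G_k$ have the columns $\xi_k^{(j)}$, $j\in\mathcal W_k$. Then $\|G_k-I\|\le2w^2\gamma$ and $G_k\,x|_{\mathcal W_k}=\sum_{j=1}^nx_j\xi_k^{(j)}$. ∎

**Theorem 4.3.** *Let $(A,B)$ be a regular staircase pair of width $w$, and form $Q$ from the exactly orthogonal matrices of Lemma 4.1. There is a regular pair $(\tilde A,\tilde B)\in\mathcal B_\delta(A,B)$, with $\delta=O_w(\varepsilon)$, such that the matrix $\tilde Z$ formed from $\tilde A$ and $\tau\tilde B$ satisfies*

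$$2\tilde Z\tilde Z^+-I=Q\Omega Q^T.$$

*Proof.* Write the graded matrix $C_k$ as $DT$, and let $\Delta'$ be the first $r_k$ rows of $\Delta F_{k+1}$. Then $E_k=T^+D^{-1}\Delta'$ is $O_w(\varepsilon)$ and satisfies $C_kE_k=\Delta'$. Consequently,

$$F_k+\Delta F_k=\begin{bmatrix}C_{k-1}\big([I,0]+E_{k-1}\big)\\ Z_k'\end{bmatrix},\tag{4.6}$$

where $Z_k'-Z_k$ is rowwise small. We include in $Z_k'$ the rounding errors made in forming $\tau B$.

Take $G_k$ from Lemma 4.2, and let $\tilde Z$ have the blocks $Z_k'G_k$ in the windows $\mathcal W_k$. Multiplication on the right by $G_k=I+O_w(\varepsilon)$ is a rowwise small change. Thus $\tilde Z$ defines a pair in $\mathcal B_\delta(A,B)$.

Let $x\in\mathbb R^n$ and $\xi_k=G_k\,x|_{\mathcal W_k}$. Apply $\mathbf Q_1^T,\mathbf Q_2^T,\dots$ in turn to $\tilde Zx$, whose blocks are $Z_k'\xi_k$. We claim that $Q_k^T$ acts on the vector $(F_k+\Delta F_k)\xi_k$. This is clear for $k=1$. If it holds for $k$, then by (4.1) the last $r_k$ entries of the result are $C_k\,\xi_k|_{\mathcal S_k}$. By (4.5) and (4.6), the claim follows for $k+1$.

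The middle block row of (4.1) now shows that $Q^T\tilde Zx$ vanishes at every position where $\Omega$ has the entry $-1$. So the range of $\tilde Z$ lies in the eigenspace of $Q\Omega Q^T$ for the eigenvalue 1, which has dimension $\sum_kp_k=n$.

It remains to prove that $\tilde Z$ has rank $n$. If $\tilde Zx=0$, then $[R_k,*]\xi_k=0$ for every $k$. Since $R_k$ is nonsingular, $\xi_k|_{\mathcal S_k}=0$ implies $\xi_k=0$. As $\mathcal S_N$ is empty, (4.5) gives successively $\xi_N=0,\dots,\xi_1=0$. The $G_k$ are nonsingular, so $x=0$. ∎

We can now prove the main result.

**Theorem 4.4.** *There is an absolute constant $c$ with the following property. Let $(A,B)$ be a regular staircase pair of width $w$, let $\tau>0$, and put*

$$\delta=2^{cw}\varepsilon,\qquad\eta=\delta N\log_2(2m).$$

*If $\eta\le1$ and no overflow or underflow occurs, then there is a regular pair $(\tilde A,\tilde B)\in\mathcal B_\delta(A,B)$ such that the output of Algorithm 2 satisfies*

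$$\nu_{\tilde A,\tilde B}(\tau e^{-\eta})\le\hat\nu(\tau)\le\nu_{\tilde A,\tilde B}(\tau e^{\eta}).\tag{4.7}$$

*Proof.* Take the pair of Theorem 4.3. Its matrix $W$ is similar to $\tilde W=\mathrm i\,\Omega Q^TJQ$. Let $\psi_j$ be the phases given by Lemma 2.2 for this pair. Choosing $c$ large makes every quantity $O_w(N\log_2(2m)\varepsilon)$ below an arbitrarily small fixed fraction of $\eta$.

*The sweep as one triangularization.* Let $H_j=H(h_j,\phi_j)$, $j=1,\dots,m$, be the exact reflectors (2.4) of the stored columns, embedded in order $m$. Put $K_k=H_{t_{k-1}+1}\cdots H_{t_k}$ and $P_k=\boldsymbol\Omega_k\mathbf Q_k^T$. The computation is described by

$$X_0=\mathrm iJ,\qquad X_k=K_k^*P_kX_{k-1}\mathbf Q_k+\Delta_k=\begin{bmatrix}T_k&*&0\\0&W_k'&0\\0&0&\mathrm i\operatorname{diag}\{J_{k+1},\dots,J_N\}\end{bmatrix}.$$

Here $T_k$ is upper triangular of order $t_k$ with nonnegative diagonal. Rows finished at earlier steps are not stored, and we update them exactly. The error $\Delta_k$ is therefore supported on one block of order $f_k\le2w$, and its norm is $O_w(\varepsilon)\|X_{k-1}\|$. In particular, $\|X_k\|\le2$ for all $k$. Unrolling the recurrence gives

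$$T_N=M+\Delta,\qquad M=K_N^*P_N\cdots K_1^*P_1(\mathrm iJ)Q,\qquad\gamma:=\|\Delta\|_*=O_w(N\varepsilon),$$

where $M$ is unitary and $\|\cdot\|_*$ is the nuclear norm.

Move all the $P_k$ to the right of the reflectors. This conjugates $K_k$ by $P_N\cdots P_{k+1}$, which leaves the first $t_k$ coordinates unchanged. The conjugated reflectors $H_j'$ thus satisfy the hypothesis of Lemma 2.3. Moreover, $\boldsymbol\Omega_k$ commutes with $\mathbf Q_l$ for $l>k$, so $P_N\cdots P_1=\Omega Q^T$. With $K=H_1'\cdots H_m'$ we obtain

$$K=\tilde WM^*,\qquad\Phi(K)=\sum_j\phi_j.\tag{4.8}$$

*The matrix $M$ is close to $I$.* The singular values of $T_N$ lie in $[1-\gamma,1+\gamma]$. So do its diagonal entries, which are nonnegative eigenvalues. Also $\|T_N-T_N^{-*}\|\le3\gamma$, and $T_N-T_N^{-*}$ has the same strictly upper triangular part as $T_N$.

By repeated halving, the strictly upper triangular part of any matrix of order $m$ is a sum of $\lceil\log_2m\rceil$ matrices, each made of submatrices in disjoint rows and columns. Hence $\|T_N-I\|\le\gamma+3\gamma\lceil\log_2m\rceil$. It follows that $M=e^{\mathrm i\Gamma}$ with $\Gamma$ Hermitian and $\|\Gamma\|\le\eta/2$.

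The segment from $T_N$ to $M$ stays within distance $\frac12$ of $I$, and $\operatorname{tr}\log T_N$ is real. Therefore

$$|\operatorname{tr}\Gamma|=\Big|\operatorname{Im}\int_0^1\operatorname{tr}\big((T_N-s\Delta)^{-1}\Delta\big)\,ds\Big|\le2\gamma.$$

*The count.* The matrix $K$ is similar to $e^{-\mathrm i\Gamma}\tilde W$. By (2.3), it has eigenphases $\psi_j+d_j$ with $|d_j|\le\eta/2$ and $\sum_jd_j=-\operatorname{tr}\Gamma$. They all lie in $(-\pi,2\pi)$. Let $\nu'$ be the number of negative ones. By (4.8) and Lemma 2.2,

$$\sum_j\phi_j=\tfrac\pi2(3m_1+m_2-2n)-\operatorname{tr}\Gamma+2\pi\nu'.$$

The computed $\Theta$ differs from this sum by $O_w(N\log_2(2m)\varepsilon)$. Thus Step 6 of Algorithm 2 returns $\nu'$.

Finally, $2\arctan e^s-\frac\pi2$ is increasing, vanishes at $s=0$, and has derivative at least $\frac12$ on $[-1,1]$. Hence $\tilde\sigma_j<\tau e^{-\eta}$ implies $\psi_j+d_j<0$. Likewise, $\tilde\sigma_j\ge\tau e^\eta$ implies $\psi_j+d_j\ge0$, and so does $j>n$. This proves (4.7). ∎

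*Remark 4.5.* The number of values in $[\tau_1,\tau_2)$ is computed as $\hat\nu(\tau_2)-\hat\nu(\tau_1)$. The two counts may refer to different nearby pairs. The result is exact whenever the perturbations allowed in (4.7) change neither count.

Bisection for $\sigma_j$ maintains numbers $0<\tau_-<\tau_+$ such that

$$\hat\nu(\tau_-)<j\le\hat\nu(\tau_+).\tag{4.9}$$

This does not require $\hat\nu$ to be monotone. With geometric midpoints, each count halves $\log(\tau_+/\tau_-)$.

**Corollary 4.6.** *Under the assumptions of Theorem 4.4, condition (4.9) implies that some regular pair in $\mathcal B_\delta(A,B)$ has its $j$th generalized singular value in $[\tau_-e^{-\eta},\tau_+e^\eta]$.*

*Proof.* Theorem 4.4 provides one regular pair in $\mathcal B_\delta(A,B)$ with $\sigma_j\ge\tau_-e^{-\eta}$ and another with $\sigma_j<\tau_+e^\eta$. We are done unless the first value is above the interval and the second is below it.

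The value $\sigma_j\in[0,\infty]$ is a continuous function of the range of the stacked matrix. The Plücker coordinates of this range are polynomials in the entries inside the windows. After division by their greatest common divisor, their common zero set has codimension at least two and contains no regular pair. The range, and with it $\sigma_j$, extends continuously to the complement of this set.

Since $\mathcal B_\delta(A,B)$ is open and convex in the space of these entries, removing the set leaves it connected. Thus $\sigma_j$ lies in the interior of the interval on some nonempty open subset. That subset contains a regular pair, because regular pairs are dense. ∎

## 5. A class of exponentially ill-conditioned pairs

We report no numerical experiments. Instead we prove, for a concrete class, what is gained by keeping the errors in the band.

Let $A_0,A_1\in\mathbb R^{b\times b}$ be nonsingular, and suppose that $T=-A_0^{-1}A_1$ is diagonalizable over $\mathbb C$. For arbitrary nonzero weights $d_k$, define $A$ of order $n=Nb$ by

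$$(Ax)_k=d_k(A_1x_{k-1}+A_0x_k),\qquad x_0=0,\quad k=1,\dots,N.$$

Put block row $k$ in group $k$, and let $\mathcal W_k$ consist of the block columns $k-1$ and $k$ (only block column 1 for $k=1$). Let $B$ have full column rank and be such that $(A,B)$ is a staircase pair with these windows.

**Theorem 5.1.** *There is a constant $c_0$, depending only on $A_0$ and $A_1$, such that, if $c_0N\kappa(B)\delta\le1$, then every pair in $\mathcal B_\delta(A,B)$ is regular and satisfies*

$$|\log(\tilde\sigma_j/\sigma_j)|\le c_0N\kappa(B)\delta,\qquad j=1,\dots,n.$$

*Proof.* We use the argument of the discrete Levinson theorem [1]. The block rows of $\tilde A$ are $d_k[\tilde A_{1,k},\tilde A_{0,k}]$ with $\tilde A_{i,k}=A_i+O(\delta)$. Put $\tilde T_k=-\tilde A_{0,k}^{-1}\tilde A_{1,k}=T+O(\delta)$ for $k\ge2$. We seek $Y_1,\dots,Y_N$ such that $\tilde T_k(I+Y_{k-1})=(I+Y_k)T$, that is,

$$Y_k=TY_{k-1}T^{-1}+(\tilde T_k-T)(I+Y_{k-1})T^{-1}.$$

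Regard the last term as a forcing term. In an eigenbasis of $T$, the $(i,l)$ entry then obeys $y_k=(\lambda_i/\lambda_l)y_{k-1}+g_k$. Impose $y_1=0$ if $|\lambda_i|\le|\lambda_l|$, and $y_N=0$ otherwise. In both cases $\max_k|y_k|\le N\max_k|g_k|$. For small $N\delta$ the resulting affine fixed-point map is a contraction, and its fixed point satisfies $Y_k=O(N\delta)$.

Let $\mathcal G=\operatorname{diag}\{I+Y_k\}$ and $\mathcal G'=\operatorname{diag}\{\tilde A_{0,k}(I+Y_k)A_0^{-1}\}$. Both are $I+O(N\delta)$, and $\tilde A\mathcal G=\mathcal G'A$. Since $\|\tilde B-B\|\le\delta\sqrt n\,\|B\|$, all $x\in\mathbb C^n$ satisfy

$$\|\tilde A\mathcal Gx\|=(1+O(N\delta))\|Ax\|,\qquad\|\tilde B\mathcal Gx\|=(1+O(N\kappa(B)\delta))\|Bx\|.$$

The min–max characterization of $\sigma_j$ through the quotient $\|Ax\|/\|Bx\|$ completes the proof. ∎

Fix $A_0$, $A_1$ and $w$, and continue bisection until $\log(\tau_+/\tau_-)\le\eta$. By Corollary 4.6 and Theorem 5.1, every generalized singular value is obtained with relative error

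$$O\big(n(\kappa(B)+\log n)\,\varepsilon\big),$$

provided that this quantity is sufficiently small.

For example, let $n$ be even, and let $A$ be the lower triangular Toeplitz matrix with first column $(1,-5,6,0,\dots,0)^T$. Let $B=\operatorname{tridiag}(1,3,1)$, one of the test matrices of [14]. Then $b=2$, the eigenvalues of $T$ are 4 and 9, and the singular values of $B$ lie in $(1,5)$. A mantissa of $O(\log n)$ bits therefore gives every $\sigma_j$ to any fixed relative accuracy.

On the other hand, $(A^{-1})_{n1}=3^n-2^n$, so $\sigma_1\le1/(3^n-2^n)$. Subtracting $1/(3^n-2^n)$ from the $(1,n)$ entry makes $A$ singular. A normwise, columnwise or rowwise error bound that ignores the band thus guarantees no digit of $\sigma_1$ unless the mantissa has $\Omega(n)$ bits.

The usual symmetric formulations are just as sensitive. Multiplying the diagonal of $A^TA$ by $1+\varepsilon$ raises every eigenvalue of $(A^TA,B^TB)$ by at least $\varepsilon/25$. Adding $\varepsilon I$ to $\left[\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right]$ does the same to its eigenvalues relative to $\operatorname{diag}\{I,B^TB\}$.

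## 6. Conclusions

For a regular pair of fixed bandwidth, we have shown how to count generalized singular values in linear time without cross-product matrices. Under the precision and range assumptions of Theorem 4.4, the rounding errors amount to a rowwise change of the pair inside its band, bounded independently of $n$, and a relative change $O(\varepsilon n\log n)$ of the threshold. The count supplies the number $n_{gv}$ that a FEAST-type GSVDsolver needs. Combined with bisection, it gives each generalized singular value as accurately as these perturbations allow.

The factor $2^{O(w)}$ comes from worst-case bounds for pivoted QR, and we have not tried to optimize it. We do not know whether it can be made polynomial, or whether the rowwise errors can be made entrywise. Generalized singular vectors are not treated here.
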